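\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm,bm,times}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{lemma}{Lemma}
\newtheorem{Teo}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{ex}{Example}

\title{Gradient statistic: minimax parametrisations for the cubic Bartlett-type term in some two-parameter models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a change of parameters can reduce the coefficient $A_3$ of the cubic term in the Bartlett-type correction of the gradient statistic. In the normal model with unknown mean and variance, we prove that the supremum of $A_3$ over simple null hypotheses is at least $2/13$ in every smooth one-to-one parametrisation. The bound is attained by $(\sigma^{-32/39},\mu\sigma^{-32/39})$, whereas $(\mu,\sigma^2)$ gives $113/2$. For hypotheses imposing one linear restriction, the sharp bound is $1/10$. These two bounds are also sharp for the inverse normal model, hold for the gamma and Birnbaum--Saunders models, and have sharp analogues for Student models with at least ten degrees of freedom. If the statistic is required to be nonnegative, both constants for the normal model become $5/8$, and $(1/\sigma,\mu/\sigma)$ is optimal.\\

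\noindent{\it Key-words:} Bartlett-type correction; Gradient statistic; Location-scale model; Minimax lower bound; Reparametrisation.
\end{abstract}

\section{Introduction}

The gradient test of \cite{Terrell} is a large-sample competitor of the likelihood ratio, Wald and score tests. It needs no information matrix, but it changes when the model is reparametrised. One may hope to use this freedom to improve its null distribution.

Consider $n$ independent observations from a regular model with parameter $\phi$, and let $U(\phi)$ be the score vector divided by $n$. For a null hypothesis imposing $q$ linear restrictions on $\phi$, the gradient statistic is
\[
S=nU(\widetilde\phi)^\top(\widehat\phi-\widetilde\phi),
\]
where $\widehat\phi$ and $\widetilde\phi$ maximise the likelihood without and with the restrictions. \cite{VFL} expanded its null distribution to order $n^{-1}$. If $G_q$ and $g_q$ denote the $\chi^2_q$ distribution function and density, their expansion reads
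\begin{equation}\label{exp}
\Pr(S\le x)=G_q(x)-n^{-1}xg_q(x)(c+bx+ax^2)+o(n^{-1}),
\end{equation}
where $a=A_3/\{12q(q+2)(q+4)\}$ and $A_3$ is given in \eqref{A3} below. Following \cite{CF}, they obtained the corrected statistic $S-(cS+bS^2+aS^3)/n$. The cubic term dominates this correction at large critical values and, when present, prevents it from being monotone. The likelihood ratio statistic needs no such term. We ask whether a choice of parameters can remove it and, if not, how small it can be made.

The coefficient $A_3$ is built from the expected third derivatives of the log-likelihood. At any one parameter value, a quadratic change of coordinates makes these vanish. The question is therefore about a single parametrisation that serves all null values. With one parameter there is a perfect choice, due to \cite{Anscombe} and \cite{Sprott}; see also \cite{Hougaard}. \cite{Kass} related it to the connection of \cite{Amari} with index $1/3$. That connection is not flat in the two-parameter normal model. This gives no bound on $A_3$, which involves only the totally symmetric part of the connection coefficients. The closest work we know is that of \cite{KS}, who use summaries of third derivatives to diagnose nonnormality of a likelihood and to indicate whether reparametrisation will help. The lack of invariance of the gradient test is discussed by \cite{LF} and \cite{GOC}, and \cite{PP} compare formulations of Wald tests through Edgeworth expansions. We know of no earlier positive lower bound for $A_3$ that holds over all parametrisations.

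We obtain such bounds, with exact constants, for the normal model and several other two-parameter models. The competing parametrisations need satisfy no symmetry or growth condition. The optimal ones that we exhibit are equivariant, as in the Hunt--Stein theorem, from which we borrow the idea of averaging against right Haar measure. Its proof is not available here, because $A_3$ is not convex in the parametrisation and an average of parametrisations need not be one-to-one. Our route is to write the terms that $A_3$ does not control as divergences, in the manner of null Lagrangians \citep{BCO}, and then to compare areas, as is done for univalent functions.

Section 2 states the two theorems. Section 3 applies them to location-scale families, and Section 4 treats three models that are nearly normal when their dispersion is small. Section 5 discusses the scope of the results. The theorems are proved in two appendices.

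\section{The main results}

We begin with notation. The model has a two-dimensional parameter $\theta$, a log-density that is smooth in $\theta$ and may be differentiated under the expectation, and positive definite information. A \emph{parametrisation} is a smooth one-to-one map $\phi=\phi(\theta)$ into $\mathbb{R}^2$ with nonsingular Jacobian. In the coordinates $\phi$, let $\bm K$ be the information matrix of one observation, let $\kappa_{jrs}$ be the expected third derivatives of its log-likelihood, and put $\kappa(v)=\sum\kappa_{jrs}v_jv_rv_s$. Theorem 1 of \cite{VFL} gives
\begin{equation}\label{A3}
A_3=\frac1{12}\sum\kappa_{jrs}\kappa_{klu}(9m^{jr}m^{sk}m^{lu}+6m^{jk}m^{rl}m^{su})=\frac1{12}E\{\kappa(Z)^2\},
\end{equation}
where $Z$ is centred normal with covariance $\bm M=((m^{jr}))$. For a simple hypothesis, $\bm M=\bm K^{-1}$. For a hypothesis that fixes $h^\top\phi$, we have $\bm M=vv^\top$ with $v=\bm K^{-1}h/(h^\top\bm K^{-1}h)^{1/2}$. Hence the largest value of $A_3$ at $\theta$, over linear hypotheses with $q$ restrictions, is $\A_q(\theta;\phi)$, where
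\[
\A_2=\frac1{12}E\{\kappa(Z)^2\},\quad Z\sim N(0,\bm K^{-1}),\qquad
\A_1=\frac54\max_{v^\top\bm Kv=1}\kappa(v)^2.
\]
Neither quantity is altered by an affine transformation of $\phi$.

Let $\K(\theta_0,\theta)=E_{\theta_0}\log\{f(y;\theta_0)/f(y;\theta)\}$. Suppose that $\theta=(s,t)$ ranges over an open set containing $[0,\infty)\times[0,1]$. Put $\theta=(s_0+w_1,\,t_0+\e^{-s_0}w_2)$, and let $\K_2$ and $\K_3$ be the quadratic and cubic Taylor terms of $\K(\theta_0,\theta)$ in $w$. We say that the model has \emph{type} $(k,\tau,\delta)$, with $k>0$, if
\begin{equation}\label{type}
\K_2\to\frac k2(w_1^2+w_2^2),\qquad
\K_3\to\frac k2\{\tau w_1^3+(2\tau+\delta)w_1w_2^2\}
\end{equation}
coefficientwise as $s_0\to\infty$, uniformly in $t_0\in[0,1]$. The type is \emph{exact} if $\theta$ ranges over $\mathbb R^2$ and \eqref{type} holds with equality at every $\theta_0$. Finally, let $d_1=20$ and $d_2=13$.

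\begin{Teo}\label{T1}
Let the model have type $(k,\tau,\delta)$, where
\begin{equation}\label{cond}
\delta>0,\qquad\tau>0,\qquad4\delta+\tau\le7,\qquad\delta+5\tau\ge1,
\end{equation}
and put $\delta_*=\min(\delta,2\tau)$. Then, for $q=1,2$,
\begin{equation}\label{main}
\liminf_{L\to\infty}\ \inf_\phi\ \frac1L\int_0^L\!\!\int_0^1\A_q(s,t;\phi)\,\dd t\,\dd s\ \ge\ \frac{9\delta_*^2}{d_qk}.
\end{equation}
If, in addition, the type is exact and $\delta\le2\tau$, then
\[
\min_\phi\ \sup_\theta\ \A_q(\theta;\phi)=\frac{9\delta^2}{d_qk}.
\]
The minimum is attained by $\phi=(\e^{\gamma s},t\e^{\gamma s})$, with $\gamma=\tau+\delta/5$ for $q=1$ and $\gamma=\tau+3\delta/13$ for $q=2$.
\end{Teo}
\begin{proof}
See Appendix 1.
\end{proof}

The infimum in \eqref{main} is taken before the limit. Thus the bound nearly holds on a large compact region, on average, even for a parametrisation designed for that region.

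The normal model has exact type $(2,2/3,2/3)$ with $\sigma=\e^{-s}$ and $\mu=2^{1/2}t$; see Example 1. This gives the following corollary.

\begin{col}\label{C1}
For the model $N(\mu,\sigma^2)$,
\[
\min_\phi\sup_\theta\A_2=\frac2{13},\qquad\min_\phi\sup_\theta\A_1=\frac1{10}.
\]
The minima are attained by $(\sigma^{-\gamma},\mu\sigma^{-\gamma})$ with $\gamma=32/39$ and $\gamma=4/5$, respectively.
\end{col}

In these two parametrisations, $S$ is negative for some samples far from the null hypothesis. The next theorem gives the exact cost of excluding this. Call $\phi$ \emph{nonnegative} if $S\ge0$ for every simple null hypothesis and every nonconstant sample.

\begin{Teo}\label{T2}
Every nonnegative parametrisation of the model $N(\mu,\sigma^2)$, $\mu\in\mathbb R$, $\sigma>0$, satisfies $\sup_\theta\A_q\ge5/8$ for $q=1$ and for $q=2$. The parametrisation $(1/\sigma,\mu/\sigma)$ is nonnegative and attains both bounds.
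\end{Teo}
\begin{proof}
See Appendix 2 for the lower bounds and Example 1 for attainment.
\end{proof}

The parametrisation $(1/\sigma,\mu/\sigma)$ was used by \cite{Olsen} because it makes the log-likelihood concave. Theorem \ref{T2} gives it an optimality property.

Both theorems concern the coefficient \eqref{A3} and do not rely on the validity of \eqref{exp}. Where that expansion holds, they bound the size error of every correction of degree at most two.

\begin{col}
Suppose that \eqref{exp} holds locally uniformly in $x>0$. Then
\[
\min_{b',c'}\ \sup_{x>0}\ \lim_{n\to\infty}n\bigl|\Pr\{S\le x+(c'x+b'x^2)/n\}-G_q(x)\bigr|=e_qA_3,
\]
where $e_q>0$ depends only on $q$. In particular, the bounds above, multiplied by $e_q$, apply to the worst case of this error, even if $b'$ and $c'$ may depend on the true parameter.
\end{col}
\begin{proof}
The limit is $xg_q(x)|ax^2+(b-b')x+c-c'|$. The minimum is therefore $a$ times the uniform distance of $x^3g_q(x)$ from the span of $xg_q(x)$ and $x^2g_q(x)$. This distance is positive by linear independence.
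\end{proof}

\section{The location-scale case}

Let the density be $\sigma^{-1}\exp[-\rho\{(y-\mu)/\sigma\}]$, with $\rho$ smooth and even. Let $Z$ have density $\e^{-\rho}$, write $\partial=z\,\dd/\dd z$, and put $k=E\{\partial^2\rho(Z)\}$ and $I=E\{\rho''(Z)\}$. With $\sigma=\e^{-s}$ and $\mu=(k/I)^{1/2}t$,
\[
\K=-w_1+E\rho[\e^{w_1}\{Z-(k/I)^{1/2}w_2\}]-E\rho(Z).
\]
Expanding in $w$ shows that the type is exact, with
\[
\tau=\frac{E\{\partial^3\rho(Z)\}}{3k},\qquad2\tau+\delta=2+\frac{E\{Z\rho'''(Z)\}}{I}.
\]

\begin{ex}(Normal distribution)\end{ex}
Here
\begin{equation}\label{KN}
\K=(\e^{2w_1}-1)/2-w_1+\e^{2w_1}w_2^2,
\end{equation}
so $k=2$ and $\tau=\delta=2/3$. The cubic form $P$ of Lemma \ref{L1} in Appendix 1 is $(\gamma-2/3)v_1^3-2v_1v_2^2$ for $(\mu,\sigma^{-\gamma})$, where $\gamma=0$ stands for $(\mu,\log\sigma)$. It is $(\gamma-2/3)v_1^3+2(\gamma-1)v_1v_2^2$ for $(\sigma^{-\gamma},\mu\sigma^{-\gamma})$. The resulting values do not depend on $\theta$:
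\begin{center}
\begin{tabular}{lcc}
\hline
Parametrisation & $\A_2$ & $\A_1$\\\hline
$(\mu,\sigma^2)$ & $113/2$ & $40$\\
$(\mu,\sigma)$ & $221/8$ & $125/8$\\
$(1/\sigma^2,\mu/\sigma^2)$ & $41/2$ & $10$\\
$(\mu,\log\sigma)$ & $10$ & $5$\\
$(1/\sigma,\mu/\sigma)$ & $5/8$ & $5/8$\\
$(\sigma^{-4/5},\mu\sigma^{-4/5})$ & $4/25$ & $1/10$\\
$(\sigma^{-32/39},\mu\sigma^{-32/39})$ & $2/13$ & $45/338$\\\hline
\end{tabular}
\end{center}
The statistic based on $(\sigma^{-\gamma},\mu\sigma^{-\gamma})$ is invariant under changes of location and scale. For testing $(\mu,\sigma)=(0,1)$ it is
\[
S=n\{(1-\widehat\sigma^2-\widehat\mu^2)(\widehat\sigma^{-\gamma}-1)/\gamma+\widehat\mu^2\widehat\sigma^{-\gamma}\}.
\]
When $\gamma=1$, this equals $n\{(1-\widehat\sigma)^2(1+\widehat\sigma)/\widehat\sigma+\widehat\mu^2\}\ge0$.

\begin{ex}(Student distribution with known degrees of freedom $\nu$)\end{ex}
The variable $B=Z^2/(\nu+Z^2)$ is beta$(1/2,\nu/2)$. We have $\partial\rho=(\nu+1)B$, $\partial B=2B(1-B)$ and $\rho''=(1+1/\nu)(1-B)(1-2B)$. Beta moments give
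\[
k=\frac{2\nu}{\nu+3},\qquad\tau=\frac{2(\nu-1)}{3(\nu+5)},\qquad\delta=\frac{2(\nu+8)}{3(\nu+5)}.
\]
Condition \eqref{cond} holds for $\nu>1$, so no parametrisation removes the cubic term for such $\nu$. For $\nu\ge10$ we have $\delta\le2\tau$, and
\[
\min_\phi\sup_\theta\A_q=\frac{2(\nu+3)(\nu+8)^2}{d_q\,\nu(\nu+5)^2}.
\]

\section{Models with a small-dispersion limit}

In each model below, the Taylor coefficients of $\K$ through order three tend to those of \eqref{KN}. By Theorem \ref{T1}, every parametrisation of these models has $\sup\A_2\ge2/13$ and $\sup\A_1\ge1/10$.

\begin{ex}(Inverse normal distribution)\end{ex}
With mean $\mu$ and precision $\lambda$,
\[
\K=\frac12\Bigl(\frac\lambda{\lambda_0}-1-\log\frac\lambda{\lambda_0}\Bigr)+\frac{\lambda\mu_0}2\Bigl(\frac1\mu-\frac1{\mu_0}\Bigr)^2.
\]
Take $\lambda=\e^{2s}$ and $1/\mu=(1+t)^2/2$. The last term becomes $\e^{2w_1}w_2^2\{1+\e^{-s_0}w_2/(2+2t_0)\}^2$, which gives the stated limit. Moreover, at each null point $\K$ is exactly the normal divergence for mean $\mu_0^{1/2}/\mu$ and variance $1/\lambda$. Hence $(\lambda^{\gamma/2},\lambda^{\gamma/2}/\mu)$ attains the bounds for the two values of $\gamma$ in Corollary \ref{C1}.

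\begin{ex}(Gamma distribution)\end{ex}
With mean $\mu$, shape $\nu$ and $h(\nu)=\log\Gamma(\nu)-\nu\log\nu+\nu$,
\[
\K=h(\nu)-h(\nu_0)-h'(\nu_0)(\nu-\nu_0)+\nu\{\mu_0/\mu-1-\log(\mu_0/\mu)\}.
\]
Take $\nu=\e^{2s}$ and $\log\mu=2^{1/2}t$. The limit follows from $\nu^2h''(\nu)\to1/2$ and $\nu^3h'''(\nu)\to-1$.

\begin{ex}(Birnbaum--Saunders distribution)\end{ex}
Let the shape be $\e^{-s}$ and the logarithm of the scale be $2^{1/2}t$. Under $\theta_0$, and apart from terms free of $w$, the negative log-density is
\[
-w_1-\log\cosh\xi+2\e^{2w_1+2s_0}\sinh^2\xi,\qquad
\xi=\sinh^{-1}(\e^{-s_0}Z/2)-2^{-1/2}\e^{-s_0}w_2,
\]
with $Z$ standard normal. Its derivatives at $w=0$ are dominated by polynomials in $|Z|$. They converge to those of $-w_1+\e^{2w_1}(Z-2^{1/2}w_2)^2/2$, which gives the limit.

\section{Discussion}

In the models considered, no parametrisation lowers the degree of the correction of \cite{VFL} at all null values. The leading coefficient can nevertheless be reduced a great deal. For simple hypotheses in the normal model, the best reduction from $(\mu,\sigma^2)$ is by a factor of about $367$, or about $90$ if the statistic must be nonnegative.

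Our criterion is the part of the $n^{-1}$ error that a correction of lower degree cannot remove. We do not claim that the same parametrisations minimise the error of the uncorrected test, or that they are the only minimisers of $\sup\A_q$. The minimax value remains open for Student models with $\nu<10$. It is also open for normal regression with several coefficients, since Lemmas \ref{L2} and \ref{L3} use the fact that there are only two parameters.

\appendix
\section*{Appendix 1}
\subsection*{Proof of Theorem \ref{T1}}

Give the $(s,t)$ plane the hyperbolic metric $\dd s^2+\e^{2s}\dd t^2$, with orthonormal frame $X=\partial/\partial s$, $Y=\e^{-s}\partial/\partial t$. Gradients, Hessians and norms refer to this metric. We have
\[
\nabla_XX=\nabla_XY=0,\qquad\nabla_YX=Y,\qquad\nabla_YY=-X,\qquad[X,Y]=-Y.
\]
Unless stated otherwise, integrals are with respect to $\dd s\,\dd t$. For this measure, the adjoints of $X$ and $Y$ are $-X$ and $-Y$.

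For a parametrisation $\phi$, let $J=(X\phi,Y\phi)$ and $u=\log|\det J|$. Define a symmetric vector-valued form $D$ by ${\rm Hess}\,\phi(v,v')=\dd\phi\{D(v,v')\}$. It is unchanged by affine transformations of $\phi$, and $\dd u(v)={\rm tr}\,D(v,\cdot)$. Put $M=1+|D|$ and, for $v=v_1X+v_2Y$,
\[
Q(v)=\langle D(v,v),v\rangle,\qquad T(v)=\tau v_1^3+(2\tau+\delta-1)v_1v_2^2,\qquad P=Q-T.
\]
We use two rotation-invariant norms on cubic forms:
\[
\|P\|_1=5\max_{|v|=1}|P(v)|,\qquad\|P\|_2^2=\frac{13}{12}E\{P(Z)^2\},\quad Z\sim N(0,\bm I_2).
\]
In this appendix, constants $C$ do not depend on $\phi$. We write $F\equiv G$ if $F=G+XW_1+YW_2$ for smooth functions with $|W_1|+|W_2|\le CM$. We write $F\preceq G$ if the same holds with $\le$ in place of $=$.

\begin{lemma}\label{L1}
If the type is exact, then $\A_q=9\|P\|_q^2/(d_qk)$. In general, for each $\epsilon>0$ there is $s_\epsilon\ge0$, independent of $\phi$, such that
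\[
\bigl|(d_qk\A_q/9)^{1/2}-\|P\|_q\bigr|\le\epsilon M\qquad(s\ge s_\epsilon,\ 0\le t\le1).
\]
\end{lemma}
\begin{proof}
A curve through $\theta_0$ with velocity $v$, along which $\phi$ is affine, has covariant acceleration $-D(v,v)$. In the coordinates $w$ its acceleration is therefore
\begin{equation}\label{acc}
w''=-D(v,v)+(v_2^2,\,-2v_1v_2).
\end{equation}
Differentiating $\K$ three times along the curve gives $\kappa(v)=-6\K_2(v,w'')-6\K_3(v)$, where $\K_2(\cdot,\cdot)$ is the symmetric bilinear form of $\K_2$. For an exact type this is $3kP(v)$, and the information is $k\bm I_2$. The formula follows. In general, $\kappa-3kP=o(1)M$ and the information tends to $k\bm I_2$, uniformly in $\phi$ and $t$. Since $\|P\|_q\le CM$, the second claim follows.
\end{proof}

For $\phi=(\e^{\gamma s},t\e^{\gamma s})$ we have $w''=(-\gamma v_1^2,-2\gamma v_1v_2)$, so \eqref{acc} gives
\[
P(v)=(\gamma-\tau)v_1^3+\{2(\gamma-\tau)-\delta\}v_1v_2^2.
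\]
The two values of $\gamma$ in the theorem give $\delta(v_1^3-3v_1v_2^2)/5$ and $\delta(3v_1^3-7v_1v_2^2)/13$. In each case $\|P\|_q=\delta$. It remains to prove \eqref{main}.

The form $Q$ controls only four of the six components of $D$. The next lemma controls the other two in mean square.

\begin{lemma}\label{L2}
For every smooth compactly supported function $\zeta$,
\[
\int\zeta^2M^2\le C\int\zeta^2(1+|Q|^2)+C\int|\nabla\zeta|^2.
\]
\end{lemma}
\begin{proof}
Write $XJ=J\Gamma_1$ and $YJ=J\Gamma_2$. From $[X,Y]=-Y$,
\[
X\Gamma_2-Y\Gamma_1+\Gamma_1\Gamma_2-\Gamma_2\Gamma_1+\Gamma_2=0.
\]
Let $D(X,Y)=b_1X+b_2Y$. Up to errors bounded by $C(1+|Q|)$, the matrices $\Gamma_1$ and $\Gamma_2$ are
\[
\begin{pmatrix}0&b_1\\-2b_1&b_2\end{pmatrix}\quad\mbox{and}\quad\begin{pmatrix}b_1&-2b_2\\b_2&0\end{pmatrix}.
\]
In the commutator of these two matrices, the $(1,2)$ entry minus the $(2,1)$ entry is $b_1^2+b_2^2$. Hence $b_1^2+b_2^2\preceq C(1+|Q|)M$, and so $M^2\preceq C(1+|Q|^2)$. Multiply by $\zeta^2$ and integrate by parts. The resulting term $C\int|\zeta||\nabla\zeta|M$ is at most $\frac12\int\zeta^2M^2+C\int|\nabla\zeta|^2$.
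\end{proof}

Now let $f$ be either component of $\phi$. Put $r=\log|\nabla f|$ and
\[
N=\nabla f/|\nabla f|=X\cos\alpha+Y\sin\alpha,\qquad V=-X\sin\alpha+Y\cos\alpha,\qquad z=\sin^2\alpha.
\]
For a cubic form $G$, define $G_0,\ldots,G_3$ by $G(xN+yV)=\sum_jG_jx^{3-j}y^j$.

\begin{lemma}\label{L3}
We have $|\nabla r|\le CM$ and
\[
Xr\equiv Q_0\cos\alpha-z,\qquad X(u-r)\equiv\tfrac12Q_2\cos\alpha-Q_3\sin\alpha-\tfrac12(1-z).
\]
\end{lemma}
\begin{proof}
This time write $D(N,V)=b_1N+b_2V$, so that $\langle D(V,V),N\rangle=Q_2-2b_2$. Since $\nabla_vN=(v\alpha+\langle v,Y\rangle)V$,
\[
\langle D(v,v'),N\rangle=\e^{-r}{\rm Hess}\,f(v,v')=(vr)\langle N,v'\rangle+(v\alpha+\langle v,Y\rangle)\langle V,v'\rangle.
\]
Taking $v,v'\in\{N,V\}$ gives
\[
Nr=Q_0,\qquad Vr=b_1=N\alpha+\sin\alpha,\qquad Q_2-2b_2=V\alpha+\cos\alpha.
\]
In particular, $|\nabla r|+|\nabla\alpha|\le CM$. Also $Nu=Q_0+b_2$ and $Vu=b_1+Q_3$. As $X=N\cos\alpha-V\sin\alpha$, we obtain
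\begin{align*}
Xr&=Q_0\cos\alpha-z-\sin\alpha\cos\alpha\,X\alpha-\sin^2\alpha\,Y\alpha,\\
X(u-r)&=\tfrac12Q_2\cos\alpha-Q_3\sin\alpha-\tfrac12(1-z)
+\tfrac12\sin\alpha\cos\alpha\,X\alpha-\tfrac12\cos^2\alpha\,Y\alpha.
\end{align*}
The terms containing derivatives of $\alpha$ are constant linear combinations of $X(\cos2\alpha)$, $Y(\sin2\alpha)$ and $Y\alpha$. Each is $\equiv0$, the last because $Y\alpha=Y(X\alpha)-X(Y\alpha)$.
\end{proof}

\begin{lemma}\label{L4}
Assume \eqref{cond} and put $\Lambda=1+(\|P\|_q-\delta_*)/2$. Then $X(2r-u)\preceq\Lambda$ and $-Xu\preceq\Lambda$.
\end{lemma}
\begin{proof}
Let $\eta=1-\delta-\tau$, so that $T(v)=(\tau-\eta)v_1|v|^2+\eta v_1^3$. Then
\[
T_0=(\tau-\eta z)\cos\alpha,\quad T_2=(\tau-\eta+3\eta z)\cos\alpha,\quad T_3=-(\tau-\eta+\eta z)\sin\alpha.
\]
Substituting $Q=T+P$ in Lemma \ref{L3} gives
\begin{equation}\label{two}
X(2r-u)\equiv1-R_1/2+l_1,\qquad-Xu\equiv1-R_2/2+l_2,
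\end{equation}
where
\begin{align*}
R_1&=\delta+z\{(1-z)(7-4\delta-\tau)+z(4-\delta+2\tau)\},\\
R_2&=(1-z)\{\delta+4\tau(1-z)+(\delta+5\tau-1)z\}+2\tau z,\\
l_1&=(P_0-P_2/2)\cos\alpha+P_3\sin\alpha,\\
l_2&=-(P_0+P_2/2)\cos\alpha+P_3\sin\alpha.
\end{align*}
By \eqref{cond}, $R_1\ge\delta$ and $R_2\ge\delta_*$. It suffices to show that $|l_i|\le\|P\|_q/2$.

For $q=2$, use
\begin{equation}\label{gauss}
E\{P(Z)^2\}=12P_0^2+3(P_0+P_2)^2+12P_3^2+3(P_1+P_3)^2.
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
l_1^2\le\frac{13(1-z)+4z}{48}E\{P(Z)^2\},\qquad l_2^2\le\frac{5(1-z)+4z}{48}E\{P(Z)^2\}.
\end{equation}
Both right-hand sides are at most $\|P\|_2^2/4$.

For $q=1$, write $P(N\cos\psi+V\sin\psi)={\rm Re}(A\e^{{\rm i}\psi}+B\e^{3{\rm i}\psi})$. Then $l_i={\rm Re}(A\xi+B\omega)$, where $(\xi,\omega)$ equals
\[
(\tfrac12\cos\alpha+{\rm i}\sin\alpha,\ \tfrac52\cos\alpha-{\rm i}\sin\alpha)
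\quad\mbox{or}\quad
(-\tfrac32\cos\alpha+{\rm i}\sin\alpha,\ \tfrac12\cos\alpha-{\rm i}\sin\alpha)
\]
for $i=1$ or $2$. Let $\psi_1,\psi_2,\psi_3$ be the solutions modulo $2\pi$ of $\e^{3{\rm i}\psi}=\omega/|\omega|$, and put $h_j=\{|\omega|+2{\rm Re}(\xi\e^{-{\rm i}\psi_j})\}/3$. Then $\sum h_j\e^{{\rm i}\psi_j}=\xi$ and $\sum h_j\e^{3{\rm i}\psi_j}=\omega$, so $l_i=\sum h_jP(N\cos\psi_j+V\sin\psi_j)$. Considering the possible signs of the $h_j$ gives
\[
\sum|h_j|\le\max\{|\omega|,(|\omega|+4|\xi|)/3\}\le5/2,
\]
as required.
\end{proof}

We now prove \eqref{main}. Take a sequence $L\to\infty$ and parametrisations $\phi=\phi_L$ for which the averages in \eqref{main} tend to a finite limit $\bar A$. Put $\Delta=(d_qk\bar A/9)^{1/2}$. We must show that $\Delta\ge\delta_*$. Fix a small $\epsilon\in(0,1/6)$. Below, $C$ may depend on $\bar A$ but not on $\epsilon$, while the constants in $O(\cdot)$ may depend on both.

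\medskip\noindent\textbf{Step 1. Weights.} Let $\mathcal R=[s_\epsilon+1,L-1]\times[\epsilon,1-\epsilon]$. Take a product cutoff $\zeta$, equal to one on $\mathcal R$ and supported in $(s_\epsilon,L)\times(0,1)$. Because of the factor $\e^{-s}$ in $Y$, we can arrange that $\int|\nabla\zeta|^2=O(1)$. Lemma \ref{L1} gives $|Q|^2\le C(1+\A_q+\epsilon^2M^2)$. For small $\epsilon$ the last term can be absorbed in Lemma \ref{L2}, so
\begin{equation}\label{M2}
\int_{\mathcal R}M^2\le CL\qquad\mbox{for large }L.
\end{equation}

Choose smooth probability densities $g$, supported in $(0,1)$, and $\chi\le(1-3\epsilon)^{-1}$, supported in $(\epsilon,1-\epsilon)$. Let $E_0$ and $E_1$ denote expectation under the densities $m_0=g(s-s_\epsilon-1)\chi(t)$ and $m_1=g(s-L+2)\chi(t)$. Put $p(s,t)=\int_{-\infty}^s(m_0-m_1)(s',t)\,\dd s'$. Then $0\le p\le\chi$, the support of $p$ lies in $\mathcal R$, and $\int|\nabla p|^2=O(1)$. For smooth $F$,
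\begin{equation}\label{parts}
E_1F-E_0F=\int p\,XF.
\end{equation}
If $0\le\varpi\le1$, $|\nabla\varpi|\le C\epsilon'M$ and $|W_1|+|W_2|\le CM$, integration by parts and \eqref{M2} give
\begin{equation}\label{div}
\Bigl|\int p\,\varpi\,(XW_1+YW_2)\Bigr|\le C\epsilon'L+O(L^{1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2. Normalisation.} Let $\mathcal R_0$ be the part of $\mathcal R$ where $s\le s_\epsilon+2$. For $\theta_0\in\mathcal R_0$, replace $\phi$ by $J(\theta_0)^{-1}\{\phi-\phi(\theta_0)\}$. This changes neither $M$ nor $\A_q$. The function
\[
F_0=\log(1+|\phi|^2+|J|^2)+|u|,
\]
with $|J|$ the Frobenius norm, then satisfies $F_0(\theta_0)=\log3$ and $|\nabla F_0|\le CM$. Hence, for $\theta\in\mathcal R_0$,
\[
F_0(\theta)\le O(1)\int_0^1M\{\theta_0+h(\theta-\theta_0)\}\,\dd h.
\]
Integrate over both points, first in $\theta$ when $h\ge1/2$ and first in $\theta_0$ otherwise. The result is $O(1)\int_{\mathcal R_0}M=O(L^{1/2})$. We may therefore fix $\theta_0$ so that $E_0F_0=O(L^{1/2})$. By \eqref{M2} and \eqref{parts}, we then have $E_1u\le CL+O(L^{1/2})$.

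\medskip\noindent\textbf{Step 3. An upper bound.} Choose a smooth convex function $H=H_\epsilon$ with $H=0$ on $(-\infty,-3/\epsilon]$, $H'=1$ on $[-1/\epsilon,\infty)$ and $H''\le\epsilon$. Note that $x_+\le H(x)\le x_++3/\epsilon$. For $f=\phi_i$, put
\[
\lambda_i=\tfrac12\log(1+f^2),\qquad\varpi=H'(r-\lambda_i),\qquad\Psi=2\lambda_i+2H(r-\lambda_i)-u.
\]
Then $2\lambda_i-u\le\Psi\le F_0+6/\epsilon$, and
\[
X\Psi=\varpi X(2r-u)+(1-\varpi)(-Xu)+2(1-\varpi)X\lambda_i.
\]
We have $|\nabla\lambda_i|\le\e^{r-\lambda_i}$, which is at most $\epsilon$ wherever $r-\lambda_i\le-1/\epsilon$. So the last term is at most $2\epsilon$, and $|\nabla\varpi|\le C\epsilon M$. Lemma \ref{L4}, \eqref{parts} and \eqref{div} now give
\[
E_1(2\lambda_i-u)\le\int p\Lambda+C\epsilon L+O(L^{1/2}).
\]
By Lemma \ref{L1}, \eqref{M2} and the Cauchy--Schwarz inequality, $\int p\|P\|_q\le\{\Delta+C\epsilon+o(1)\}L$. Also $\int p=L+O(1)$. Averaging over $i=1,2$ yields
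\begin{equation}\label{up}
E_1(\lambda_1+\lambda_2-u)\le\{1+(\Delta-\delta_*)/2+C\epsilon+o(1)\}L.
\end{equation}

\medskip\noindent\textbf{Step 4. A lower bound.} The Jacobian of $\phi$ with respect to $(s,t)$ has absolute value $\e^{u+s}$. Since $\phi$ is one-to-one,
\[
\int_{\mathcal R}\e^{u+s-(1+\epsilon)(\lambda_1+\lambda_2)}\le\Bigl\{\int_{\mathbb R}(1+y^2)^{-(1+\epsilon)/2}\dd y\Bigr\}^2=O(1).
\]
As $m_1$ is bounded, Jensen's inequality gives $E_1\{u+s-(1+\epsilon)(\lambda_1+\lambda_2)\}\le O(1)$. That is,
\[
L\le(1+\epsilon)E_1(\lambda_1+\lambda_2-u)+\epsilon E_1u+O(1).
\]
Insert \eqref{up} and the bound on $E_1u$, divide by $L$, and let $L\to\infty$ and then $\epsilon\to0$. We obtain $1\le1+(\Delta-\delta_*)/2$, which proves the theorem.\qed

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{T2}}

We keep the notation of Appendix 1, with $k=2$ and $\tau=\delta=2/3$. Suppose that $\phi$ is nonnegative and that $\sup\A_q<5/8$. Constants may now depend on $\phi$. By Lemma \ref{L1},
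\[
\sup_\theta\max_{|v|=1}|P(v)|<\tfrac13\quad(q=1),\qquad\sup_\theta E\{P(Z)^2\}<\tfrac53\quad(q=2).
\]
We first bound the growth of the images of hyperbolic unit discs. We then show that nonnegativity forces faster growth.

\medskip\noindent\textbf{Step 1. Differential inequalities.} Lemma \ref{L3} gives
\begin{align*}
Xr&\equiv(2-4z-z^2)/3+P_0\cos\alpha,\\
X(3r+2u)&\equiv(10-17z-4z^2)/3+(5P_0+P_2)\cos\alpha-2P_3\sin\alpha.
\end{align*}
By \eqref{gauss}, the part of the second line involving $P$ has square at most $\frac53E\{P(Z)^2\}$. Put $\beta=0$ if $q=1$ and $\beta=2/3$ if $q=2$. Then, for both components of $\phi$,
\begin{equation}\label{I}
X(r+\beta u)\preceq\vartheta\qquad\mbox{for a constant }\vartheta\in(0,1+\beta).
\end{equation}
In \eqref{two}, $R_2/2\ge2/3+\cos^2\alpha$. If $q=2$, then \eqref{dual} gives $|l_2|\le5/12$. If $q=1$, the proof of Lemma \ref{L4} gives $|P_0+P_2/2|\le5/6$, so $|l_2|\le\frac56|\cos\alpha|+\frac13$. In both cases $R_2/2-l_2\ge1/7$, that is,
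\begin{equation}\label{II}
-Xu\preceq6/7.
\end{equation}

Use the weights of Appendix 1 with a fixed $\chi$; note that \eqref{M2} holds because $\A_q$ is bounded. Suppose that $F$ is smooth, $|\nabla F|\le CM$, and $XF\preceq h$ for a constant $h$. Apply \eqref{parts} to $H_{\epsilon'}(F-hs)$, and \eqref{div} to $\varpi=H_{\epsilon'}'(F-hs)$, with $\epsilon'=L^{-1/2}$. This gives $E_1(F-hs)_+=O(L^{1/2})$. From now on, let $F=\log|J|+\beta u$. Since $\log|J|$ exceeds the larger of the two functions $r$ by at most a constant, \eqref{I} and \eqref{II} yield
\begin{equation}\label{lln}
E_1(F-\vartheta s)_+=O(L^{1/2}),\qquad E_1(-u-6s/7)_+=O(L^{1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2. Images of discs.} Let $\mathcal B(\theta,\rho)$ be the hyperbolic disc with centre $\theta$ and radius $\rho$. Let $\bar F(\theta)$ be the mean of $F$ over $\mathcal B(\theta,2)$ with respect to hyperbolic area. The maps $(s,t)\mapsto(s+s',t'+\e^{-s'}t)$ preserve $X$ and $Y$, and $Q$ is bounded. So Lemma \ref{L2} bounds the mean of $M^2$ over $\mathcal B(\theta,2)$ uniformly in $\theta$. By Poincar\'e's inequality, the mean of $|F-\bar F(\theta)|$ over that disc is also bounded. Comparing overlapping discs gives
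\begin{equation}\label{lip}
|\bar F(\theta)-\bar F(\theta')|\le C\{1+{\rm dist}(\theta,\theta')\}.
\end{equation}

Choose a circle about $\theta$, of radius between $1$ and $2$, on which the line integral of $M+|F-\bar F(\theta)|$ is at most $C$. Choose $\theta_0$ on it with $F(\theta_0)\le\bar F(\theta)+C$. By Gronwall's inequality, $J(\theta_0)^{-1}J$ is bounded on the circle, and hence so is $J(\theta_0)^{-1}\{\phi-\phi(\theta_0)\}$. The latter map is open, so the same bound holds inside the circle. Thus $\phi\{\mathcal B(\theta,1)\}$ has Euclidean diameter at most $C|J(\theta_0)|$ and area at most $C\e^{u(\theta_0)}$. Therefore
\begin{equation}\label{disc}
\log{\rm diam}\,\phi\{\mathcal B(\theta,1)\}+\beta\log{\rm area}\,\phi\{\mathcal B(\theta,1)\}\le\bar F(\theta)+C.
\end{equation}

\medskip\noindent\textbf{Step 3. Typical lines.} The support of $m_1$ is covered by $O(\e^L)$ unit discs, and $\dd s\,\dd t$ is $\e^{-s}$ times hyperbolic area. Hence $E_1|F-\bar F|=O(1)$. By \eqref{lln} and \eqref{lip},
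\[
\int\{\bar F(L,t)/L-\vartheta\}_+\,\chi(t)\,\dd t=O(L^{-1/2}).
\]
This is summable along $L=j^3$. Using \eqref{lip} between consecutive cubes, we obtain
\begin{equation}\label{ae}
\limsup_{s\to\infty}\bar F(s,t)/s\le\vartheta\qquad\mbox{for $\chi$-almost every }t.
\end{equation}

Next, $\sup_{s\ge0}|\phi(s,t)|=\infty$ on a set of $t$ of positive $\chi$-probability. Otherwise $\phi$ would be bounded on $[0,\infty)\times\mathcal G$ for a set $\mathcal G$ of probability at least $1/2$. The integral of $\e^{u+s}$ over that region would then be finite, since $\phi$ is one-to-one. But \eqref{lln} shows that $u+s\ge0$ with $m_1$-probability tending to one. Every sufficiently distant unit layer would contribute at least a fixed positive amount to the integral, which is impossible.

\medskip\noindent\textbf{Step 4. Use of nonnegativity.} Every point $\widehat\theta=(\widehat s,\widehat t\,)$ is the maximum likelihood estimate for some sample. The average log-likelihood of that sample is a constant minus
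\[
\K(\widehat\theta,\theta)=\widehat s-s-\tfrac12+\e^{2s}\{\tfrac12\e^{-2\widehat s}+(t-\widehat t\,)^2\}.
\]
In the coordinates $\phi$, the derivative of this function in the direction $\phi(\widehat\theta)-\phi(\theta)$ is $-S/n\le0$. Its sublevel sets are compact. Hence the whole segment from any $\phi(\theta_0)$ to $\phi(\widehat\theta)$ lies in the image of $\phi$, and $\K(\widehat\theta,\cdot)\le\K(\widehat\theta,\theta_0)$ along it.

Fix a closed Euclidean disc in the image of $\phi$, and let $\mathcal T(\widehat\theta)$ be the convex hull of this disc and $\phi(\widehat\theta)$. It follows that, for a constant $C_0$ and all $\widehat s\ge0$ and $\widehat t\in[0,1]$,
\[
\mathcal T(\widehat\theta)\subset\phi(\Omega_{\widehat t}),\qquad
\Omega_{\widehat t}=\{(s,t):\e^{2s}(t-\widehat t\,)^2\le s+C_0\}.
\]
Choose $\epsilon\in(0,1)$ with $\vartheta(1+2\epsilon)/(1-\epsilon)<1+\beta$. A given point $(s,t)$ belongs to $\Omega_{\widehat t}$ for a set of $\widehat t$ of length at most $C\e^{-(1-\epsilon)s}$. Regard $s$ as a function of $y=\phi(s,t)$. Fubini's theorem shows that, for almost every $\widehat t$,
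\begin{equation}\label{fub}
\int_{\phi(\Omega_{\widehat t})}\e^{(1-\epsilon)s}(1+|y|)^{-2-\epsilon}\,\dd y<\infty.
\end{equation}

By Step 3, we can fix $\widehat t$ satisfying \eqref{ae} and \eqref{fub}, and a sequence of values $\widehat s\ge0$ along which $\rho=|\phi(\widehat\theta)|\to\infty$. Put $L=\{(1+2\epsilon)/(1-\epsilon)\}\log\rho$. The set $\mathcal T(\widehat\theta)$ has area at least $\rho/C$, lies within distance $\rho+C$ of the origin, and is contained in a strip of fixed width. By \eqref{fub}, its part where $s>L$ has area at most
\[
C\rho^{2+\epsilon}\e^{-(1-\epsilon)L}=C\rho^{1-\epsilon}.
\]

The set $\Omega_{\widehat t}\cap\{s\le L\}$ is covered by $O(L^2)$ hyperbolic unit discs, with centres within distance $O(L^{1/2})$ of the segment $[0,L]\times\{\widehat t\,\}$. The image of one of these discs must meet $\mathcal T(\widehat\theta)$ in a set of area at least $\rho/(CL^2)$. Because the strip has fixed width, that image also has diameter at least $\rho/(CL^2)$. Now \eqref{disc}, \eqref{lip} and \eqref{ae} give
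\[
(1+\beta)\log\rho\le\vartheta L+o(L),
\]
which contradicts the choice of $\epsilon$.\qed

\end{document}
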